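\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A Short Proof of Accurate Convergence for
Inequality-Constrained Distributed Optimization under
Differential-Privacy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Wang and Nedi\'c for distributed optimization with
a shared inequality constraint and noisy messages. Their main convergence
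theorem says that the iterates converge almost surely to an optimal solution,
without strict convexity and with noise whose variance may grow. We prove the
whole theorem from one drift inequality for an unweighted sum of squares. No
separate consensus or tracking theorem is needed, and the conditions on the two
perturbation parameters are relaxed. We also determine the worst-case order of
the privacy budget of the algorithm. It is unbounded in the number of
iterations, so the infinite-horizon privacy guarantee that accompanies the
convergence theorem does not hold as stated.
\end{abstract}

\section{Introduction}

Agents that draw on a common resource must often minimize a joint cost under a
constraint that none of them can evaluate alone. Chang, Nedi\'c, and Scaglione
\cite{CNS} solved such problems by combining consensus with the primal-dual
perturbation method of Kallio and Ruszczy\'nski \cite{KR}. Because the exchanged
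messages can reveal local data, it is natural to mask them with noise, as in
work on differential privacy (DP) \cite{HMV}. Persistent noise can be tolerated
if the coupling between agents decays with time, a device used for noisy links
by Srivastava and Nedi\'c \cite{SN}.

Wang and Nedi\'c \cite{WN} brought these ideas together in an algorithm with
three stepsize sequences. Their main convergence result, \cite[Theorem~3]{WN},
is the almost sure convergence of its iterates to an optimal solution. The proof
has several stages. A constrained consensus theorem handles the multipliers. A
dynamic consensus theorem from \cite{W} handles the auxiliary variables, and a
further argument handles their averages. The resulting summability statements
are transferred to the perturbation points and then inserted into a last
supermartingale argument. We know of no other proof of this theorem.

In this paper, we show that the preliminary stochastic arguments can all be
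omitted. We add the squared tracking error to the squared distance from a saddle
point and expand the sum once. The expansion contains two negative quadratic
terms, and these absorb the first-order errors caused by the network. What is
left is the maximum of two parabolas, and the two maxima are exactly the ratios
of stepsizes that the theorem assumes to be summable.

Treating optimization and estimation errors jointly is an established idea; see
\cite{WFL} for compositional optimization. The closest analysis that we know is
that of Liu et al.\ \cite{Liu}, for a centralized primal-dual method with
sampled constraints. It combines two drift estimates in a weighted energy and
then studies limiting trajectories. It does not cover the present algorithm. Our
deterministic ingredients are also known: the gap function comes from
\cite{KR,CNS} and the multiplier bound from \cite{NO}. We prove what we use of
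them.

The paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem~3]{WN} at full strength, using two short
deterministic lemmas and one drift inequality. Only the four textbook facts in
Sec.~\ref{se:prelim} are quoted.
\item The same proof doubles the admissible range of the primal perturbation
parameter and removes the upper bound on the dual one. It also avoids three gaps
in the original argument (Remark~\ref{re:gaps}).
\item We settle the companion result \cite[Theorem~4]{WN}. Its convergence
assertion is a special case of our theorem. We do not prove its privacy bounds,
because they are false as stated. We give a counterexample and a finite-horizon
bound of the correct order.
\end{enumerate}

Sec.~\ref{se:problem} sets up the problem and Sec.~\ref{se:algo} recalls the
algorithm. Sec.~\ref{se:conv} contains the entire convergence proof.
Sec.~\ref{se:dp}, on which that proof does not depend, treats privacy, and
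Sec.~\ref{se:concl} concludes.

{\bf Notations:} Norms are Euclidean, or induced by the Euclidean norm, except
for the $\ell_1$ norm $\|\cdot\|_1$. The projection onto a closed convex set $K$
is $\Pi_K$, and $\col(\cdot)$ stacks vectors. For
$\xi=\col(\xi_1,\dots,\xi_m)$, we write $\bar\xi=\frac1m\sum_i\xi_i$ and
$\xi_\perp=\xi-\one\otimes\bar\xi$. An $m\times m$ matrix acts blockwise on such
vectors. A superscript $k$ is an iteration index. The letter $C$ denotes
deterministic constants that do not depend on $k$ and may change from line to
line.

\section{Problem Formulation and Preliminaries}\label{se:problem}

\subsection{Problem Formulation}

Agent $i\in\{1,\dots,m\}$ holds a set $\cX_i\subset\R^d$ and mappings
$f_i:\R^d\to\R^M$ and $g_i:\R^d\to\R^P$. Put
$\cX=\cX_1\times\dots\times\cX_m$, $f(x)=\sum_if_i(x_i)$, and
$g(x)=\sum_ig_i(x_i)$. Given $F:\R^M\to\R$, the problem is
\begin{equation}\label{eq:problem}
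\min_{x\in\cX}\ J(x)\triangleq F(f(x))\qquad\text{s.t.}\quad g(x)\le0 .
\end{equation}
The next three assumptions are those of \cite{WN}.

\begin{assumption}\label{as:local}
Each $\cX_i$ is nonempty, compact, and convex. Near $\cX_i$, the mappings $f_i$
and $g_i$ are continuously differentiable. The components of $g_i$ are convex,
and the Jacobian $\nabla g_i$ is $G_g$-Lipschitz on $\cX_i$. There is a Slater
point $\hat x\in\cX$, that is, $c_0\triangleq\min_j[-g(\hat x)]_j>0$.
\end{assumption}

\begin{assumption}\label{as:cost}
The gradient $\nabla F$ is bounded and Lipschitz on $\R^M$. On $\cX$, the
function $J$ is convex and $\nabla J$ is $G_J$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:W}
The interaction matrix $W=\{w_{ij}\}$ is symmetric, with $w_{ij}\ge0$ for
$i\ne j$, $W\one=0$, and $\kappa\triangleq1-\|I+W-\one\one^T/m\|>0$.
\end{assumption}

Since $\ip{\xi}{W\xi}=\ip{\xi_\perp}{(I+W-\one\one^T/m)\xi_\perp}
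-\|\xi_\perp\|^2$, Assumption~\ref{as:W} gives
\begin{equation}\label{eq:W}
\ip{\xi}{W\xi}\le-\kappa\|\xi_\perp\|^2 .
\end{equation}

\subsection{Primal-Dual Method}

Let $\cL(x,\mu)=J(x)+\ip{\mu}{g(x)}$, and let $\cL_x$ be its gradient in $x$. As
in \cite{CNS,WN}, fix any $\mu_0\ge0$, put $q_0=\min_{x\in\cX}\cL(x,\mu_0)$, and
confine the multiplier to
\[
\cD=\{\mu\ge0:\|\mu\|\le D_\lambda\},\qquad
D_\lambda=\frac{J(\hat x)-q_0}{c_0}+1 .
\]
For $\mu\in\cD$, the function $\cL(\cdot,\mu)$ is convex on $\cX$, and its
gradient is Lipschitz with constant $G\triangleq G_J+D_\lambda G_g$. We denote
by $\cS$ the set of saddle points $(x^*,\lambda^*)\in\cX\times\cD$, defined by
\begin{equation}\label{eq:saddle}
\cL(x^*,\mu)\le\cL(x^*,\lambda^*)\le\cL(x,\lambda^*)
\qquad\text{for all }(x,\mu)\in\cX\times\cD .
\end{equation}
Given $\rho_1,\rho_2>0$, the perturbation points and the gap at
$(x,\mu)\in\cX\times\cD$ are
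\begin{equation}\label{eq:gap}
\hat\alpha=\Pi_\cX[x-\rho_1\cL_x(x,\mu)],\qquad
\hat\beta=\Pi_\cD[\mu+\rho_2g(x)],\qquad
R(x,\mu)=\cL(x,\hat\beta)-\cL(\hat\alpha,\mu).
\end{equation}

\subsection{Preliminaries}\label{se:prelim}

We use the following facts, in which $K$ is a nonempty closed convex set.
\begin{itemize}
\item[(a)] $\Pi_K$ is nonexpansive. If $x\in K$, $\rho>0$, and
$x'=\Pi_K[x-\rho p]$, then $\ip{p}{x-x'}\ge\|x-x'\|^2/\rho$. If moreover $x'=x$,
then $\ip{p}{\xi-x}\ge0$ for all $\xi\in K$.
\item[(b)] If $\nabla\phi$ is $G$-Lipschitz on $K$, then
$\phi(x')\le\phi(x)+\ip{\nabla\phi(x)}{x'-x}+\frac G2\|x'-x\|^2$ for
$x,x'\in K$.
\item[(c)] A continuous convex-concave function on a product of two nonempty
compact convex sets has a saddle point.
\item[(d)] A nonnegative supermartingale has a finite limit almost surely.
\end{itemize}

\section{The Distributed Constrained Optimization Algorithm}\label{se:algo}

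Agent $i$ keeps a decision $x_i^k$, a multiplier $\lambda_i^k$, and estimates
$y_i^k$ and $z_i^k$ of $f(x^k)/m$ and $g(x^k)/m$. The two estimates obey the
same recursion, so we write $v_i^k=\col(y_i^k,z_i^k)$ and $h_i=\col(f_i,g_i)$.
We also set
\[
\Phi_i(x_i,y,\mu)=\nabla f_i(x_i)^T\nabla F(my)+\nabla g_i(x_i)^T\mu ,
\]
so that the $i$th block of $\cL_x(x,\mu)$ is $\Phi_i(x_i,f(x)/m,\mu)$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} (Algorithm 2 of \cite{WN})
\smallskip\hrule\smallskip
\noindent The positive sequences $\gamma^k,\theta^k,\chi^k$ are deterministic.
Start from possibly random $x_i^0\in\cX_i$ and $\lambda_i^0\in\cD$, with
$v_i^0=h_i(x_i^0)$. In round $k$, agent $j$ sends its neighbors the message
$\col(\tilde\lambda_j^k,\tilde v_j^k)=\col(\lambda_j^k,v_j^k)+\zeta_j^k$, where
$\zeta_j^k$ is noise. Agent $i$ computes
\begin{align*}
\alpha_i^{k+1}&=\Pi_{\cX_i}[x_i^k-\rho_1\Phi_i(x_i^k,y_i^k,\lambda_i^k)],
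\qquad
\beta_i^{k+1}=\Pi_\cD[\lambda_i^k+\rho_2mz_i^k],\\
x_i^{k+1}&=\Pi_{\cX_i}[x_i^k-\gamma^k\Phi_i(x_i^k,y_i^k,\beta_i^{k+1})],\\
\lambda_i^{k+1}&=\Pi_\cD\Big[\lambda_i^k
 +\chi^k\sum_{j\ne i}w_{ij}(\tilde\lambda_j^k-\lambda_i^k)
 +\gamma^kg_i(\alpha_i^{k+1})\Big],\\
v_i^{k+1}&=(1-\theta^k)v_i^k+\chi^k\sum_{j\ne i}w_{ij}(\tilde v_j^k-v_i^k)
 +h_i(x_i^{k+1})-(1-\theta^k)h_i(x_i^k).
\end{align*}
\hrule\medskip

Let $\cF^k$ be generated by the initial values and the noises of the rounds
before $k$. The following assumption covers the independent centered noises of
\cite[Assumption~6]{WN}.

\begin{assumption}\label{as:noise}
We have $\E[\zeta^k\mid\cF^k]=0$ and
$\E[\|\zeta^k\|^2\mid\cF^k]\le(\sigma^k)^2$, where the $\sigma^k$ are
deterministic and $\sum_k(\chi^k\sigma^k)^2<\infty$.
\end{assumption}

\section{Convergence to an Optimal Solution}\label{se:conv}

Throughout this section, Assumptions \ref{as:local}--\ref{as:noise} hold,
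$\rho_1G<2$, and
\begin{equation}\label{eq:steps}
\sum_k\gamma^k=\infty,\qquad \sum_k(\chi^k)^2<\infty,\qquad
\sum_k\frac{(\gamma^k)^2}{\theta^k}<\infty,\qquad
\sum_k\frac{(\theta^k)^2}{\chi^k}<\infty .
\end{equation}
Then $\chi^k$ is bounded, so $\sum_k(\theta^k)^2<\infty$. Hence $\theta^k$ is
bounded, so $\sum_k(\gamma^k)^2<\infty$. We begin with the two deterministic
lemmas.

\begin{lemma}\label{le:saddle}
The set $\cS$ is nonempty, and $x^*$ solves \eqref{eq:problem} whenever
$(x^*,\lambda^*)\in\cS$.
\end{lemma}

\begin{proof}
For $\mu\ge0$ we have $\cL(\hat x,\mu)\le J(\hat x)-c_0\|\mu\|$. Thus
$\cL(\hat x,\mu)\ge q_0$ implies $\|\mu\|\le D_\lambda-1$. In particular
$\mu_0\in\cD$, and fact (c) gives $\cS\ne\emptyset$.

Let $(x^*,\lambda^*)\in\cS$. By \eqref{eq:saddle},
$\cL(\hat x,\lambda^*)\ge\cL(x^*,\mu_0)\ge q_0$, so
$\|\lambda^*\|\le D_\lambda-1$. We may therefore take $\mu$ in
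\eqref{eq:saddle} to be $\lambda^*$ plus any unit coordinate vector, which gives
$g(x^*)\le0$. Taking $\mu=0$ gives $J(x^*)\le\cL(x,\lambda^*)\le J(x)$ for every
feasible $x$.
\end{proof}

\begin{lemma}\label{le:gap}
The gap $R$ is continuous and nonnegative, and it vanishes only on $\cS$. For
all $(x,\mu)\in\cX\times\cD$ and $(x^*,\lambda^*)\in\cS$,
\begin{equation}\label{eq:descent}
\ip{x-x^*}{\cL_x(x,\hat\beta)}-\ip{\mu-\lambda^*}{g(\hat\alpha)}\ge R(x,\mu).
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear from \eqref{eq:gap}. Facts (a) and (b) give
\[
R(x,\mu)=\ip{g(x)}{\hat\beta-\mu}+\big[\cL(x,\mu)-\cL(\hat\alpha,\mu)\big]
\ge\frac1{\rho_2}\|\hat\beta-\mu\|^2
+\Big(\frac1{\rho_1}-\frac G2\Big)\|\hat\alpha-x\|^2 .
\]
So $R\ge0$, and $R=0$ forces $(\hat\alpha,\hat\beta)=(x,\mu)$. In that case,
(a) and convexity give $(x,\mu)\in\cS$. By convexity again, the left side of
\eqref{eq:descent} is at least
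$R(x,\mu)+\cL(\hat\alpha,\lambda^*)-\cL(x^*,\hat\beta)$, which is at least
$R(x,\mu)$ by \eqref{eq:saddle}.
\end{proof}

Next we define the tracking error, the total network error, and the current gap:
\[
e_i^k=v_i^k-\frac1m\sum_jh_j(x_j^k),\qquad
r^k=\|\col(\lambda^k_\perp,e^k)\|,\qquad R^k=R(x^k,\bar\lambda^k).
\]
For a fixed $(x^*,\lambda^*)\in\cS$, let
$\omega^k=\col(x^k-x^*,\ \lambda^k-\one\otimes\lambda^*,\ e^k)$ and
\begin{equation}\label{eq:V}
V^k=\|\omega^k\|^2=\|x^k-x^*\|^2+m\|\bar\lambda^k-\lambda^*\|^2+(r^k)^2 .
\end{equation}

\begin{lemma}\label{le:drift}
There is a deterministic summable sequence $\eta^k\ge0$ such that, for all $k$,
\[
\E[V^{k+1}\mid\cF^k]\le V^k-2\gamma^k(R^k+r^k)+\eta^k(1+V^k).
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and write $\alpha_i,\beta_i$ for
$\alpha_i^{k+1},\beta_i^{k+1}$. Put
\[
p_i=\Phi_i(x_i,y_i,\beta_i),\qquad b_i=g_i(\alpha_i),\qquad
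\ell_i=h_i(x_i^{k+1})-(1-\theta)h_i(x_i).
\]
None of these involves $\zeta^k$, so all are $\cF^k$-measurable. By compactness
and the bound on $\nabla F$, we have $\|p\|+\|b\|\le C$. Hence
$\|x^{k+1}-x\|\le C\gamma$. As $h_i$ is bounded and Lipschitz on $\cX_i$,
\begin{equation}\label{eq:ell}
\|\ell\|\le C(\gamma+\theta).
\end{equation}

\emph{Expansion.} The average of the $h_j(x_j^{k+1})$ equals $\bar\ell$ plus
$1-\theta$ times the average of the $h_j(x_j)$. Also $Wv=We$. The updates and
the nonexpansiveness of the projections therefore give
\[
V^{k+1}\le\|\omega+B+\chi N\zeta\|^2,\qquad
B=\col\big(-\gamma p,\ \ \chi W\lambda+\gamma b,\ \
\chi We-\theta e+\ell_\perp\big),
\]
where the fixed matrix $N$ forms the sums $\sum_{j\ne i}w_{ij}\zeta_j$. We have
$\|B\|^2\le C(\gamma^2+\theta^2+\chi^2)(1+V)$. By Assumption~\ref{as:noise},
\begin{equation}\label{eq:expand}
\E[V^{k+1}\mid\cF^k]\le V+2\ip{\omega}{B}
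+C(\gamma^2+\theta^2+\chi^2+\chi^2\sigma^2)(1+V).
\end{equation}
It remains to bound $\ip{\omega}{B}$.

\emph{Gradient terms.} Let $\hat\alpha,\hat\beta$ be the points \eqref{eq:gap}
at $(x,\bar\lambda)$. The triple $(\lambda_i,y_i,z_i)$ lies within distance $r$
of $(\bar\lambda,f(x)/m,g(x)/m)$, and $\Phi_i$ is Lipschitz in its last two
arguments, uniformly over $\cX_i$. So
$\|\alpha_i-\hat\alpha_i\|+\|\beta_i-\hat\beta\|\le Cr$. It follows that
$\|p-\cL_x(x,\hat\beta)\|\le Cr$ and $\|b_i-g_i(\hat\alpha_i)\|\le Cr$. All
factors in the inner products below are bounded, so \eqref{eq:descent} with
$\mu=\bar\lambda$ yields
\begin{equation}\label{eq:grad}
-\ip{x-x^*}{p}+\sum_i\ip{\lambda_i-\lambda^*}{b_i}\le-R+Cr .
\end{equation}

\emph{Network terms.} Let $Q=\|\col(\lambda_\perp,e_\perp)\|$, and note that
$Q\le r$. We use, in turn, \eqref{eq:W}, \eqref{eq:ell}, and the boundedness of
$\cD$:
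\begin{align*}
\ip{\lambda-\one\otimes\lambda^*}{W\lambda}+\ip{e}{We}&\le-\kappa Q^2,\\
\ip{e}{\ell_\perp}=\ip{e_\perp}{\ell}&\le C\gamma r+C\theta Q,\\
-\|e\|^2=-r^2+\|\lambda_\perp\|^2&\le-r^2+CQ .
\end{align*}
Multiply these three lines by $\chi$, $1$, and $\theta$, and add $\gamma$ times
\eqref{eq:grad}. The left sides sum to $\ip{\omega}{B}$. After enlarging $C$, we
obtain
\begin{equation}\label{eq:key}
\ip{\omega}{B}+\gamma(R+r)
\le\big(C\gamma r-\theta r^2\big)+\big(C\theta Q-\kappa\chi Q^2\big)
\le\frac{C^2}{4}\Big(\frac{\gamma^2}{\theta}+\frac{\theta^2}{\kappa\chi}\Big),
\end{equation}
where the last step maximizes each parabola. Substitute \eqref{eq:key} into
\eqref{eq:expand}. All error coefficients are summable by \eqref{eq:steps} and
Assumption~\ref{as:noise}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:local}--\ref{as:noise} and \eqref{eq:steps} hold, and
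let $\rho_1,\rho_2>0$ with $\rho_1(G_J+D_\lambda G_g)<2$. Then, almost surely,
there is a point $(x^\infty,\lambda^\infty)\in\cS$ such that $x^k\to x^\infty$,
$\lambda_i^k\to\lambda^\infty$, and $e_i^k\to0$ for every $i$. The limit
$x^\infty$ is an optimal solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Fix a point of $\cS$. The products $\pi^k=\prod_{j\ge k}(1+\eta^j)$ are finite
and decrease to $1$. By Lemmas \ref{le:gap} and \ref{le:drift},
\[
\pi^k(1+V^k)+2\sum_{j<k}\gamma^j(R^j+r^j)
\]
is a nonnegative supermartingale, and its initial value is bounded. By fact (d),
almost surely $\sum_k\gamma^k(R^k+r^k)<\infty$ and $V^k$ converges.

Apply this to finitely many points of $\cS$ whose affine hull contains $\cS$.
By \eqref{eq:V}, the quantity $V^k-\|x^*\|^2-m\|\lambda^*\|^2$ is affine in
$(x^*,\lambda^*)$. Hence, on a single event of probability one, the series is
finite and $V^k$ converges for every point of $\cS$.

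Fix an outcome in this event. Since $\sum_k\gamma^k=\infty$, we have
$R^k+r^k\to0$ along a subsequence. By compactness, we may also assume that
$(x^k,\bar\lambda^k)\to(x^\infty,\lambda^\infty)$ along it. Lemma~\ref{le:gap}
places this limit in $\cS$. For this saddle point, \eqref{eq:V} shows that the
convergent sequence $V^k$ has a subsequence tending to $0$. Thus $V^k\to0$.
Lemma~\ref{le:saddle} shows that $x^\infty$ is optimal.
\end{proof}

\begin{remark}
Theorem~3 of \cite{WN} assumes, in addition, that $\rho_1G\le1$, that
$\rho_2\le1/(mC_g)$ for a bound $C_g$ on the $\|g_i\|$, and that
$\sum_k\chi^k=\sum_k\theta^k=\infty$. It is therefore contained in
Theorem~\ref{th:main}. Agreement of the multipliers and accuracy of the
estimates, which \cite{WN} must establish first, here follow from $V^k\to0$.
\end{remark}

\begin{remark}\label{re:gaps}
The proof covers three cases that the statement of \cite[Theorem~3]{WN} allows
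but its argument misses.
\begin{enumerate}
\item At $\rho_1G=1$, the primal coefficient in \cite[Lemma~12]{WN} is zero. The
coefficient in Lemma~\ref{le:gap} stays positive.
\item The identity $g(x^*)=0$ in \cite[Lemma~9]{WN} fails when a constraint is
inactive. Lemma~\ref{le:saddle} does not use it.
\item The consensus result \cite[Theorem~1]{WN} needs
$\sum_k(\gamma^k)^2/\chi^k<\infty$, which the hypotheses do not imply. For
example, change admissible power sequences at $k=2^j$ to
$(\chi^k,\theta^k,\gamma^k)=(2^{-9j},2^{-6j},2^{-4j})$. This ratio does not
occur in \eqref{eq:key}.
\end{enumerate}
\end{remark}

\section{The Privacy Budget of the Algorithm}\label{se:dp}

We now adopt the setting of \cite[Theorem~4]{WN}, with $m\ge2$. The rounds are
numbered from $k=1$, and
\begin{equation}\label{eq:power}
\chi^k=k^{-s},\quad\theta^k=k^{-u},\quad\gamma^k=k^{-t},\qquad
\tfrac12<s<u<t\le1,\quad2u-s>1,\quad2t-u>1 .
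\end{equation}
The noise entries are independent. In round $k$ they have the Laplace density
$e^{-|\cdot|/\nu^k}/(2\nu^k)$, where $\sum_k(\chi^k\nu^k)^2<\infty$. These
choices satisfy \eqref{eq:steps} and Assumption~\ref{as:noise}, so
Theorem~\ref{th:main} gives the convergence assertion of \cite[Theorem~4]{WN}.

Consider two problems that differ only in the functions $h_i$ and $h_i'$ of one
agent. Run both with the same parameters and the same deterministic initial
state. Let $\epsilon_T$ be the least $\epsilon$ such that
$\mathbb{P}(A)\le e^\epsilon\,\mathbb{P}'(A)$ for all events $A$ determined by
the messages of rounds $1,\dots,T$. In \cite[Definition~1]{WN}, the problems are
\emph{adjacent} if $h_i(\xi)=h_i'(\xi')$ for all $\xi,\xi'$ in some ball around
the optimal decision. Over an infinite horizon, $\epsilon$-DP requires
$\sup_T\epsilon_T\le\epsilon$ for every adjacent pair.

Given a message sequence $o$, feed it to both versions of agent $i$. Let
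$\vartheta^k$ and $\vartheta'^k$ be the resulting values of
$\col(\lambda_i^k,v_i^k)$, and let $\Delta^k(o)=\vartheta'^k-\vartheta^k$. The
upper bound in the next lemma is the usual sensitivity argument \cite{HMV}.

\begin{lemma}\label{le:budget}
We have $\epsilon_T=\sup_o\sum_{k=1}^T\|\Delta^k(o)\|_1/\nu^k$.
\end{lemma}

\begin{proof}
The state of each agent is a continuous function of the earlier messages of the
other agents. For $j\ne i$, this function is the same in both problems. Hence
the two laws of the messages have positive continuous densities, and the
logarithm of their ratio is
\[
\sum_{k=1}^T\frac{\|o_i^k-\vartheta'^k\|_1-\|o_i^k-\vartheta^k\|_1}{\nu^k}.
\]
By continuity, $\epsilon_T$ is the supremum of this expression. The triangle
inequality gives the upper bound. Replacing each $o_i^k$ by $\vartheta^k$
changes neither $\vartheta$ nor $\vartheta'$, and gives equality.
\end{proof}

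\begin{theorem}\label{th:dp}
In this setting, $H_T\triangleq\sum_{k=1}^T\theta^k/(\chi^k\nu^k)$ tends to
infinity. Moreover:
\begin{enumerate}
\item Every such pair of problems that satisfies Assumptions
\ref{as:local}--\ref{as:W} has $\epsilon_T\le CH_T$ for all $T$. The constant
depends on $h_i,h_i'$ only through bounds on them and on their Jacobians.
\item Some adjacent pair, satisfying all hypotheses of \cite[Theorem~3]{WN}, has
$\epsilon_T\ge H_T$ for all large $T$. The same lower bound holds for a pair
with a common unique solution and with functions that coincide near it.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\chi^k\nu^k$ is bounded and $\sum_k\theta^k=\infty$, we have
$H_T\to\infty$. Both parts use a form of Chung's lemma \cite{Chung}: for
$w,c>0$,
\begin{equation}\label{eq:chung}
\delta^{k+1}=\big(1-(w+o(1))\chi^k\big)\delta^k+c\theta^k\ \text{ for large }k
\quad\Longrightarrow\quad \frac{\chi^k\delta^k}{\theta^k}\to\frac cw .
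\end{equation}
To check it, note that consecutive values of $\chi^k/\theta^k$ have ratio
$1+O(1/k)=1+o(\chi^k)$. So $a^k=\chi^k\delta^k/\theta^k-c/w$ satisfies
$|a^{k+1}|\le(1-w\chi^k/2)|a^k|+o(\chi^k)$ for large $k$. As
$\sum_k\chi^k=\infty$, this forces $a^k\to0$.

1) Let $w=-w_{ii}$, which is positive by \eqref{eq:W}. When we subtract the two
updates of agent $i$, the received messages cancel. Nonexpansiveness,
\eqref{eq:ell}, and $\gamma^k\le\theta^k$ give, for every $o$,
\[
\|\Delta^{k+1}\|\le
\max\{|1-w\chi^k|,\,|1-\theta^k-w\chi^k|\}\,\|\Delta^k\|+C\theta^k,
\qquad\Delta^1=0 .
\]
Compare this with the corresponding equality, which does not depend on $o$, and
apply \eqref{eq:chung}. We get $\|\Delta^k(o)\|_1\le C\theta^k/\chi^k$, and
Lemma~\ref{le:budget} gives the claim.

2) Take $m=2$, $d=M=P=1$, $w_{12}=\frac12$, $\cX_1=[-1,3]$, $\cX_2=\{0\}$,
$f_2=0$, $g_1=g_2=-1$, and $F(y)=\sqrt{1+y^2}$. For $\tau\in\{0,1\}$, give agent
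1 one of the two functions
\[
f_1(x)=\tau x+\tfrac14(x-1)_+^2,\qquad f_1'(x)=\tau x+\tfrac14(x-1)_+^3 ,
\]
where $(\cdot)_+$ is the positive part and the prime labels the second problem.
Both $|f_1|$ and $|f_1'|$ are convex, so both objectives are convex. The other
parts of Assumptions \ref{as:local}--\ref{as:W} are immediate. The choices
$\hat x=0$ and $\mu_0=0$ give $\cD=[0,1]$ in both problems. Take
$\rho_1,\rho_2$ as small as \cite{WN} requires.

For $\tau=0$, both solution sets are $[-1,1]\times\{0\}$, and
$h_1=h_1'=\col(0,-1)$ on $(-1,1)$. The problems are thus adjacent. For $\tau=1$,
both have the unique solution $0$, and $h_1=h_1'$ on $(-1,1)$.

Start both runs at $x_1=2$, where $f_1=f_1'$, and with zero multipliers. Choose
the messages $\tilde y_2^k$ one after another, so negative that
$y_1^{k+1}\le-1$ in both runs. Choose the other message entries arbitrarily.
After the first step, the function of agent 1 has positive slope at its current
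decision. For $\tau=1$ this is automatic. For $\tau=0$ the step has length at
most $\frac34$, so the decision still exceeds $1$.

From then on $\nabla F(2y_1^k)\le-\frac12$, and the slopes are nondecreasing in
$x$. So the decision rises by at least a fixed multiple of $\gamma^k$ per round
until it reaches $3$, where it stays. Since $\sum_k\gamma^k=\infty$, this
happens after finitely many rounds in both runs. As $f_1'(3)-f_1(3)=1$, the
difference $\delta^k=y_1'^k-y_1^k$ then obeys
\[
\delta^{k+1}=\big(1-\theta^k-\tfrac12\chi^k\big)\delta^k+\theta^k .
\]
By \eqref{eq:chung}, $\chi^k\delta^k/\theta^k\to2$. Lemma~\ref{le:budget} and
$H_T\to\infty$ now give $\epsilon_T\ge(2-o(1))H_T$.
\end{proof}

\begin{remark}
Theorem~4 of \cite{WN} asserts a budget of order at most
$\sum_{k\le T}\theta^k/\nu^k$, and hence a finite total budget when this series
converges. Take $(s,u,t)=(0.9,0.96,1)$ and $\nu^k=k^{0.2}$, the exponents of the
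simulations there. The series converges, but in our example $\epsilon_T$ has
order $T^{0.74}$. The proof in \cite{WN} obtains its sensitivity constant from
almost sure convergence. A constant obtained in that way depends on the sample
path, whereas Lemma~\ref{le:budget} requires one bound for all message
sequences. A related obstruction, for vanishing noise, was proved by Nozari,
Tallapragada, and Cort\'es \cite{NTC}.
\end{remark}

\section{Conclusions}\label{se:concl}

The convergence theorem of Wang and Nedi\'c follows from one expansion of a
squared norm. Inequality \eqref{eq:key} replaces the separate analyses of
consensus and tracking, and it shows where the two ratio conditions on the
stepsizes come from. With Laplace noise and the stepsizes \eqref{eq:power}, the
algorithm has a finite privacy budget on every finite horizon, but in the worst
case that budget grows without bound.

\end{document}
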